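\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,times}
\usepackage[noend]{algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[text={6.2in,8.8in},centering]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Surfing Is Universal:\\ Training Checkpoints as a Trapdoor for Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surfing inverts a generative network by running gradient descent on $\frac12\|G_t(x)-y\|^2$ for the successive networks $G_0,\ldots,G_T$ saved during training. We prove that it can solve inversion problems that no efficient algorithm can solve from the final network. We consider ReLU networks of polynomial size with one hidden layer, trained by gradient descent from a Gaussian initialization on correctly labeled random examples. Assuming the hardness of learning with errors, we exhibit two training runs that share their data and initialization, differ only by a small reweighting of the examples, and end in the same stored network, bit for bit. Surfing over one run recovers every latent vector in polynomial time. No polynomial-time algorithm can invert a fresh data point from the other. The underlying result is unconditional: sample weights can make surfing execute an arbitrary decoding circuit, while leaving the final network unchanged. It follows that surfing has an advantage of this kind if and only if trapdoor functions exist.
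\end{abstract}

\section{Introduction}

Using a trained generative network $G:\R^k\to\R^n$ as a prior requires minimizing the nonconvex objective
\[
f(x)=\tfrac12\|G(x)-y\|^2
\]
over the input $x$. \citet{song} proposed to use the history of training for this purpose. Their algorithm, called \emph{surfing}, visits the saved networks $G_0,G_1,\ldots,G_T=G$ in order, and starts gradient descent on each one from the point reached on its predecessor. In their experiments it often finds the global optimum when direct descent on $G_T$ does not.

Their analysis assumes that the global minimizer moves continuously during training, and it does not use the fact that the networks come from gradient descent. Two questions therefore remain. Can surfing be proved to work along an actual training run? And is the history a real computational resource, or would a better optimizer do as well without it? There is reason for doubt about the second question. The early networks are poor approximations to a function that the final network represents accurately, and anyone who holds the final network can train a copy and so obtain a history of their own.

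We answer both questions positively. Take any Boolean map whose outputs each depend on four inputs, and any circuit that inverts it. From the map alone we build a regression problem. From the circuit we build weights for the training examples, all close to one. We prove that surfing over the weighted run inverts the trained generator, and that the weighted and unweighted runs end in the same network. When the map is a trapdoor function, this separates surfing from every efficient algorithm that lacks the weighted checkpoints, even one that knows the training set and the function being learned.

It would be easy to conceal a secret key in a checkpoint, for use by a special purpose decoder. Our setting leaves much less freedom. The decoder is surfing, which knows nothing about the problem, and the checkpoints are the iterates of gradient descent on one fixed loss with correct labels. The mechanism is that examples with larger weight are fitted slightly sooner. Early in training, this adds a potential to the surface that attracts the surfer to heavily weighted regions of the latent space. The potential vanishes as the network interpolates. We show that it can carry out any polynomial-size computation before it does.

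\section{Background and Previous Results}

\citet{bora} showed that approximate minimizers of the least squares objective give accurate reconstructions in compressed sensing. Guarantees for finding them by descent begin with \citet{hand}, for expansive networks with random weights; \citet{dask} weakened the expansion required, and \citet{scarlett} survey the area. Layerwise methods apply to nonrandom weights under expansion and rank or sparsity conditions \citep{lei,aberdam}. In general, inversion is NP-hard \citep{lei}, and the related problem of posterior sampling is hard if one-way functions exist \citep{gupta}.

\citet{song} prove that the surface at initialization has no critical points outside a small ball. They also prove that a variant of surfing, which searches over nearby linear pieces, tracks the global minimizer provided that it is unique and Lipschitz in time. We know of no earlier result that proves recovery by surfing from the training dynamics, or that proves an advantage over algorithms using only the final network. For a different task, learning sparse parities by distillation, \citet{pani} show that intermediate checkpoints of a teacher reduce the sample size needed by a student.

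The closest work on cryptography in trained networks concerns backdoors. \citet{gkvz} and \citet{brv} plant a secret in the random first layer, and its holder can then produce adversarial examples or collisions. Here the initialization is honest and may be public, the secret lies in the sample weights, and it permits inversion of arbitrary data points by a standard algorithm. \citet{abbe} show that stochastic gradient descent can emulate any efficient learner when the architecture and initial weights are designed for the purpose; we design neither.

Several known ideas enter the proof. Wide networks follow kernel gradient descent \citep{jacot,chizat}, which on the hypercube learns low degrees first \citep{yang}. The effect of sample weights fades as the network interpolates \citep{byrd,zhai}. Circuits can be encoded in the stationary points of quadratic programs \citep{fearnley,deligkas}; we need an encoding that tolerates inverse polynomial errors, and give a short one. The cryptographic ingredients are due to \citet{aik} and \citet{pw}.

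\section{Theoretical Results}\label{sec:results}

We consider networks $G_\theta(x)=V\sigma(Wx)$, where $\sigma$ is the ReLU, $W\in\R^{M\times k}$, $V\in\R^{n\times M}$ and $\theta=(V,W)$. Derivatives are computed by the chain rule with $\sigma'(0)=\frac12$. The training inputs $\xi_1,\ldots,\xi_N$ are independent and uniform on $\{\pm1\}^k$, and are labeled by a \emph{teacher} $F:\{\pm1\}^k\to\R^n$. Given sample weights $p\in[\frac12,\frac32]^N$, both layers are trained by
\begin{equation}\label{eq:train}
\theta_{t+1}=\theta_t-\frac1M\nabla \mathcal L_p(\theta_t),\qquad
\mathcal L_p(\theta)=\frac1{2N}\sum_{i=1}^Np_i\|G_\theta(\xi_i)-F(\xi_i)\|^2 .
\end{equation}
The entries of $W_0$ are $\mathcal N(0,1/k)$ and those of $V_0$ are $\mathcal N(0,1/M^2)$, all independent.

Arithmetic has finite precision. We allow an arbitrary error of at most $M^{-3}$ per entry in the starting point and in each update. The \emph{checkpoint} $G_t$ is a saved copy of $\theta_t$, with $W_t$ rounded to the nearest multiples of $M^{-1/2}$ and $V_t$ to the nearest multiples of $M^{-3/2}$. Set $f_t(x)=\frac12\|G_t(x)-y\|^2$. Algorithm~\ref{alg:surf} is the basic surfing procedure of \citet{song}, with a fixed number of steps per checkpoint and with iterates clipped to $\X=[-1,1]^k$.

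\begin{algorithm}[h]
\caption{Surfing}\label{alg:surf}
\begin{algorithmic}[1]
\Require Checkpoints $G_0,\ldots,G_T$, target $y$, any starting point $x\in\X$
\For{$t=0,\ldots,T$}
\State repeat $J$ times: $x\leftarrow\operatorname{Proj}_\X(x-\eta\nabla f_t(x))$
\EndFor
\State \Return $x_T\leftarrow x$
\end{algorithmic}
\end{algorithm}

A \emph{decoding problem of size $s$} consists of a map $\varphi:\{\pm1\}^\ell\to\{\pm1\}^m$ and a Boolean circuit $D:\{\pm1\}^m\to\{\pm1\}^\ell$. We require that $\ell,m\le s$, that each $\varphi_j$ depends only on a set $S_j$ of four inputs, and that $D$ has at most $s$ gates of fan-in two. The depth of $D$ is unrestricted. A string $z$ is \emph{decodable} if $D(\varphi(z))=z$ and flipping any one bit of $z$ changes $\varphi(z)$. If $D$ inverts $\varphi$ everywhere, then every string is decodable.

To define the teacher, split the latent vector into blocks
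\[
x=(a_0,a,b,u,w),\qquad a_0\in\R,\quad b\in\R^\ell,\quad u\in\R^{m+2},\quad w\in\R^{s^{15}},
\]
where $a$ holds all remaining coordinates. A point of the hypercube carries the string $z(x)=(a_1b_1,\ldots,a_\ell b_\ell)$. Writing $\widehat\varphi_j(I)$ for the Fourier coefficients of $\varphi_j$, let
\[
\Phi_j(x)=\sum_{I\subseteq S_j}\widehat\varphi_j(I)\prod_{i\in I}b_i\prod_{i\in S_j\setminus I}a_i\quad(j\le m),\qquad \Phi_{m+1}=\Phi_{m+2}=\Phi_1 .
\]
These polynomials are multilinear and homogeneous of degree four. On the hypercube,
\begin{equation}\label{eq:Phi}
\Phi_j(x)=\varphi_j(z(x))\prod_{i\in S_j}a_i\in\{\pm1\}\qquad(j\le m).
\end{equation}
With $\delta=s^{-11}$, a large integer $B$, and $\Omega(x)=a_1a_2a_3w$, the teacher is
\begin{equation}\label{eq:teacher}
F(x)=\bigl(B^2a_0,\ Ba,\ \Phi(x),\ \delta(2\Phi(x)+u),\ \delta\,\Omega(x)\bigr).
\end{equation}
It does not depend on $D$, and it is injective on the hypercube when $\varphi$ is injective.

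\begin{theorem}\label{thm:main}
There are absolute constants $C,s_0$ with the following property. For every decoding problem of size $s\ge s_0$ there are integers $k,B,N,M,T,J,1/\eta\le s^C$, depending only on $s$, and a function $p:\{\pm1\}^k\to[1-1/s,1+1/s]$, computable in polynomial time from $(\varphi,D)$. Train on the teacher \eqref{eq:teacher} with weights $p_i=p(\xi_i)$. Then with probability at least $1-1/s$ over the training inputs and $\theta_0$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|G_T(x)-F(x)\|<\delta/2$ for every $x\in\{\pm1\}^k$.
\item[(b)] Every other choice of weights in $[\frac12,\frac32]^N$, including $p_i\equiv1$, gives a final checkpoint with exactly the same parameters.
\item[(c)] For every $x^*\in\{\pm1\}^k$ with $z(x^*)$ decodable, and every starting point, Algorithm~\ref{alg:surf} with $y=F(x^*)$ returns a point satisfying
\[
\|x_T-x^*\|\le 1/s,\qquad \|G_T(x_T)-y\|\le 1/s .
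\]
\item[(d)] If $\varphi$ is injective and $x^*\in\{\pm1\}^k$, then every $x\in\X$ with $\|G_T(x)-F(x^*)\|\le1/(2\sqrt s)$ satisfies $z(\sign x)=z(x^*)$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The target $F(x^*)$ is a new data point. By (a), it is also the network output $G_T(x^*)$ quantized to multiples of $\delta$.

For the remaining results, let $\nu$ be a security parameter, and call a probability \emph{negligible} if it is $\nu^{-\omega(1)}$. A \emph{trapdoor family} is a randomized $\poly(\nu)$-time algorithm that outputs three circuits: a sampler $S$, a public function $h$ and a secret inverter $D$. For $z$ drawn from $S$ we require that $D(h(z))=z$ with probability $1-o(1)$, and that every polynomial-size circuit given $(S,h,h(z))$ finds $z$ with negligible probability. The family is \emph{shallow} if $S$ is uniform on a hypercube, each output bit of $h$ is given by a polynomial-size formula, and $D$ inverts $h$ everywhere except with negligible probability over the keys. The injective trapdoor functions of \citet{pw} based on learning with errors are shallow, since they are evaluated by a modular matrix--vector product.

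\begin{theorem}\label{thm:sep}
Suppose that a shallow trapdoor family exists. Then for some $s=\poly(\nu)$ one can sample in polynomial time an injective teacher $F$ and a weight function $p$ such that, conditional on an event of probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] The weighted and unweighted runs end in the same checkpoint $G_T$.
\item[(b)] For every $x^*\in\{\pm1\}^k$ and $y=F(x^*)$, surfing over the weighted run achieves $\|x_T-x^*\|\le1/s$ and $\|G_T(x_T)-y\|\le1/s$ in polynomial time.
\item[(c)] Let $x^*$ be uniform. Any polynomial-size circuit that is given $F$, the training set, all checkpoints of the unweighted run and $y=F(x^*)$ has negligible probability of finding $x\in\X$ with $\|G_T(x)-y\|\le1/(2\sqrt s)$.
\end{enumerate}
\end{theorem}

Part (c) covers direct gradient descent with polynomially many restarts. It also covers surfing over the unweighted run. Thus the success of surfing is not determined by the data, the initialization and the final network together.

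\begin{proof}
We use the perfect randomized encoding of \citet{aik}, with its randomness reconstruction. From formulas for $h$ it produces in polynomial time a map $\varphi(z,r)$, each of whose outputs depends on at most four inputs, for which three tasks take polynomial time: computing $h(z)$ from $\varphi(z,r)$; computing $r$ from $z$ and $\varphi(z,r)$; and sampling the law of $\varphi(z,r)$ for uniform $r$, given only $h(z)$. The first two, together with the trapdoor, give a polynomial-size circuit that inverts $\varphi$ everywhere. Let $s\ge\nu$ be a fixed polynomial bounding all sizes, and condition on the event of Theorem~\ref{thm:main}. This gives (a) and (b).

Suppose a circuit violates (c). Given $h$ and $h(z)$, sample $\varphi(z,r)$, and choose $a_0^*,a^*,u^*,w^*$ uniformly. Define $b^*$ implicitly by $z(x^*)=(z,r)$. Then $x^*$ is uniform, and $y=F(x^*)$ can be computed from \eqref{eq:Phi} without knowing $b^*$. Carry out the unweighted run, which does not use the trapdoor, and apply the circuit. By Theorem~\ref{thm:main}(d) we obtain $z$ with non-negligible probability, a contradiction.
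\end{proof}

A cryptographic assumption cannot be avoided. Define a \emph{surfing gap} to be a randomized polynomial-time algorithm that outputs a circuit for a teacher $F$, the checkpoints of a training run, polynomially bounded integers $J$ and $1/\eta$, and a sampler $S$ on $\{\pm1\}^k$, with the following properties. For $x^*$ drawn from $S$ and $y=F(x^*)$, surfing gives $\sign x_T=x^*$ with probability $1-o(1)$. However, every polynomial-size circuit given $(S,F,G_T,y)$ finds $x^*$ with negligible probability.

\begin{theorem}\label{thm:iff}
A surfing gap exists if and only if a trapdoor family exists.
\end{theorem}

\begin{proof}
A surfing gap is itself a trapdoor family, with public function $F$ and with surfing as the inverter.

Conversely, take a trapdoor family. Attach a copy gate to each input of the circuit for $h$, and let $z$ list the values of all inputs and gates. Let $\varphi(z)$ report the output values and, for each gate, whether its value is consistent with its inputs. Each reported bit depends on at most three bits of $z$, and flipping any bit of $z$ changes a consistency bit. A decoder applies the trapdoor and then evaluates the circuit. If $z$ records the evaluation of $h$ on a sampled input, it is therefore decodable with probability $1-o(1)$. Draw $x^*$ uniformly subject to $z(x^*)=z$.

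Apply Theorem~\ref{thm:main}. Redraw the training inputs and $\theta_0$, at most $\nu$ times, until the weighted and unweighted runs end in the same checkpoint. All attempts fail with negligible probability, and otherwise the probability of any event is at most doubled. So surfing succeeds with probability $1-o(1)$. An algorithm that finds $x^*$ can be applied to a simulated unweighted run, as in the previous proof, and then inverts $h$ with at least half its success probability, up to a negligible term.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We take
\[
k=s^{C_1},\quad B=k^{C_2},\quad N=B^{32},\quad M=N^{C_3},\quad T=\lceil N^2\log M\rceil,\quad \eta=B^{-8},\quad J=B^{10},
\]
where $C_1,C_2,C_3$ are sufficiently large absolute integers, and then take $s$ large. The constants $C,c>0$, those in $O(\cdot)$, and the exponents in $\poly(\cdot)$ do not depend on $C_1,C_2,C_3$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

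We first construct the sample weights. We then compute the surfaces $f_t$ that training produces, and finally follow the surfer across them.

\subsection{The sample weights}

Consider a circuit with inputs $\chi$ in a hypercube and $L$ NAND gates, numbered in topological order. With $+1$ for true, a gate maps $(q,q')$ to $-\min(q,q')$. Introduce a variable $v_j\in[-1,1]$ for each gate $j$ and a variable $v_e\in[-1,1]$ for each of its two incoming edges $e$. Let $q_e$ be the input bit or gate variable at the tail of $e$. For an edge $e$ entering $j$, put $h_e=1+v_e$ and $r_e=v_j+q_e-h_e$. Define the quadratic
\[
U(\chi,v)=\sum_{j=1}^L\Bigl(\tfrac12r_e^2+\tfrac12r_{e'}^2+h_eh_{e'}\Bigr),
\]
where $e,e'$ are the edges entering $j$. Call $v\in[-1,1]^{3L}$ \emph{$\eps$-stationary} if, for every coordinate $i$, we have $\partial_iU\le\eps$ when $v_i\ge-1+\eps$, and $\partial_iU\ge-\eps$ when $v_i\le1-\eps$.

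\begin{lemma}\label{lem:circuit}
Each $v_j$ is within $3L\sqrt U$ of the true value of gate $j$. If $v$ is $\eps$-stationary, then $U\le CL^2\eps$.
\end{lemma}

\begin{proof}
We have $v_j+\min(q_e,q_{e'})=\min(r_e+h_e,r_{e'}+h_{e'})$. In absolute value this is at most $\max(|r_e|,|r_{e'}|)+\min(h_e,h_{e'})\le3\sqrt U$. Since the minimum is $1$-Lipschitz in the sup norm, the first claim follows by induction on $j$.

Let $v$ be $\eps$-stationary. Since $\partial U/\partial v_e=h_{e'}-r_e$, and since $r_e<\eps$ whenever $h_e>2-\eps$,
\begin{equation}\label{eq:slack}
r_e\le h_{e'}+\eps\ \text{ always},\qquad r_e\ge h_{e'}-\eps\ \text{ if }h_e\ge\eps .
\end{equation}
If $r_e<-\eps$, then $h_e<\eps$ and so $r_{e'}\le2\eps$. The two residuals are thus both at least $-\eps$ or both at most $2\eps$, and
\[
I_j:=|r_e|+|r_{e'}|\le|r_e+r_{e'}|+8\eps .
\]
Let $O_j$ be the sum of the absolute residuals on the edges leaving $j$, so that $|\partial U/\partial v_j-r_e-r_{e'}|\le O_j$. If $r_e+r_{e'}>O_j+4\eps$, stationarity gives $v_j<-1+\eps$. Then $r_e,r_{e'}<\eps$, a contradiction. If $r_e+r_{e'}<-O_j-4\eps$, then $v_j>1-\eps$. Each residual is then at least $-2\eps$, directly if its slack $h$ is less than $\eps$ and by \eqref{eq:slack} otherwise. This is again a contradiction. Hence $I_j\le O_j+12\eps$.

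Sum this inequality over the gates $j'\ge j$. An edge leaving one of these gates enters a gate after $j$, so $\sum_{j'\ge j}O_{j'}\le\sum_{j'>j}I_{j'}$. It follows that $I_j\le12L\eps$. By \eqref{eq:slack}, $\min(h_e,h_{e'})\le I_j+\eps$. As $|r_e|\le4$ and $h_e\le2$, each gate contributes at most $CL\eps$ to $U$.
\end{proof}

We apply this to the circuit with inputs $\chi=(a_1,\ldots,a_\ell,u_1,\ldots,u_m)$ that multiplies each $u_j$ by $\prod_{i\in S_j}a_i$, applies $D$, and multiplies the $i$th output by $a_i$. It has $L=O(s)$ NAND gates, with distinct output gates $j(1),\ldots,j(\ell)$. By \eqref{eq:Phi}, if $z(x^*)$ is decodable, $a=a^*$ and $u=\Phi(x^*)$, then it outputs $b^*$.

A function on the hypercube cannot see squared variables, so we replicate the variables to make the squares small. Put $R=s^{13}$. Reserve $R$ coordinates of $w$ for each of the $3L$ variables, call them its \emph{replicas}, and from now on let $v_i$ denote their average. Reserve one further coordinate $o$ of $w$. Expand $R\,U(\chi,v)$ in the coordinates of $x$. Let $U_1$ be its linear part, and let $U_2$ consist of the terms that are products of two distinct coordinates. The square of a replica has coefficient $O(s/R)$. So for a replica $w_\iota$ of $v_i$, throughout $\X$,
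\begin{equation}\label{eq:replica}
\frac{\partial(U_1+U_2)}{\partial w_\iota}=\partial_iU(\chi,v)+O(s/R),\qquad |U_2|\le CRs .
\end{equation}
The weight function is $p=1+\tau Q$, where $\tau=B^{-4}$ and
\begin{equation}\label{eq:Q}
Q(x)=R^2\,o\,u_{m+1}u_{m+2}-o\,U_2-u_{m+1}u_{m+2}\,U_1+s^2\,o\sum_{i=1}^\ell b_iv_{j(i)} .
\end{equation}
The polynomial $Q$ is multilinear and homogeneous of degree three, does not involve $a_0$, and has $|Q|_1\le\poly(s)$. In particular $|p-1|\le1/s$.

\subsection{The training dynamics}

Let $\zeta\sim\mathcal N(0,I_k/k)$. By \citet{cho},
\[
K(x,x'):=\E\,\sigma(\zeta^\top x)\sigma(\zeta^\top x')=\frac{\|x\|\|x'\|}{k}\,\kappa\Bigl(\frac{x^\top x'}{\|x\|\|x'\|}\Bigr),
\]
where $2\pi\kappa(r)=\sqrt{1-r^2}+r(\pi-\arccos r)$. Since $2\pi\kappa''(r)=(1-r^2)^{-1/2}$, we have $\kappa(r)=r/4+\sum_{q\text{ even}}\kappa_qr^q$ with $\kappa_q\asymp(1+q)^{-5/2}$.

The Hilbert space $\HH$ of this kernel consists of the functions $g(x)=\E[\phi(\zeta)\sigma(\zeta^\top x)]$, normed by the least $L^2$ norm of such a $\phi$. We write $\nabla g(x)=\E[\phi(\zeta)\sigma'(\zeta^\top x)\zeta]$. This is the gradient if $x\ne0$ and the symmetric derivative if $x=0$. By Cauchy--Schwarz,
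\begin{equation}\label{eq:rkhs}
|g(x)|\le\|g\|_\HH,\qquad\|\nabla g(x)\|\le\|g\|_\HH\qquad(x\in\X).
\end{equation}
For $\xi$ uniform on the hypercube, define
\[
\T g=\E\,g(\xi)K(\cdot,\xi),\qquad \T_pg=\frac1N\sum_ip_i\,g(\xi_i)K(\cdot,\xi_i).
\]
As $K(\xi,\xi)=\frac12$, both operators are self-adjoint on $\HH$ with spectrum in $[0,1]$. Let $\KK=(K(\xi_i,\xi_j))_{i,j}$.

\begin{lemma}\label{lem:kernel}
Put $\lambda_1=1/(4k)$. There is $\lambda_4\asymp k^{-4}$ such that the following hold.
\begin{enumerate}
\item[(a)] Each coordinate function on $\R^k$ lies in $\HH$, has norm $\lambda_1^{-1/2}$, and is an eigenfunction of $\T$ with eigenvalue $\lambda_1$.
\item[(b)] Let $P$ be multilinear and homogeneous of degree four, and let $\widetilde P=\T P/\lambda_4$. Then $\widetilde P=P$ on the hypercube, $\T\widetilde P=\lambda_4\widetilde P$, and $\|\widetilde P\|_\HH\le Ck^2|P|_1$. For $x\in\X$ with $\|x\|^2\ge k-\sqrt k$,
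\[
|\widetilde P(x)-P(x)|+\|\nabla\widetilde P(x)-\nabla P(x)\|_\infty\le C|P|_1/\sqrt k .
\]
\item[(c)] With probability at least $1-N^2e^{-k/8}$, we have $\KK\succeq c(\log N)^{-3}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The part of $K(x,\xi)$ that is odd in $\xi$ is $x^\top\xi/(4k)$. Together with the identity $\|\T g\|_\HH^2=\E\,g(\xi)(\T g)(\xi)$, this gives (a).

For (b), it suffices to treat a monomial $P=\prod_{i\in S}x_i$. On the hypercube $K(x,\xi)$ depends only on $x^\top\xi$, so there $P$ is an eigenfunction, with an eigenvalue $\lambda_4$ that does not depend on $S$. Let $x$ be as in the statement and put $e=x/(\sqrt k\|x\|)$. Choose a smooth compactly supported $\bar\kappa$ equal to $\kappa$ on $[-\frac12,\frac12]$. The function $\kappa$ is $C^1$ on $[-1,1]$, and $\mathbb P(|e^\top\xi|>\frac12)\le2e^{-k/8}$. Replacing $\kappa$ by $\bar\kappa$ therefore changes $\T P(x)$ and its gradient by $O(e^{-ck})$. Writing the four differences in the coordinates of $S$ as integrals, we get
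\[
\frac{\|x\|}{\sqrt k}\,\E\bigl[\bar\kappa(e^\top\xi)P(\xi)\bigr]
=k^{-4}P(x)\cdot\Bigl(\frac{\sqrt k}{\|x\|}\Bigr)^3\E\,\bar\kappa^{(4)}(e^\top\xi'),
\]
where $\xi'$ has independent entries, uniform on $[-1,1]$ for $i\in S$ and on $\{\pm1\}$ otherwise. We have $|e^\top\xi'|\le1$ and $\E|e^\top\xi'|\le k^{-1/2}$. Hence the factor multiplying $k^{-4}P(x)$ equals $1/(2\pi)+O(k^{-1/2})$, and its partial derivatives in $x$ are $O(1/k)$. Taking $x$ in the hypercube gives $k^4\lambda_4=1/(2\pi)+O(k^{-1/2})$. The approximation follows on dividing by $\lambda_4$, and $\|\widetilde P\|_\HH=\lambda_4^{-1/2}$ as in (a).

For (c), with the stated probability $|\xi_i^\top\xi_j|\le k/2$ for all $i\neq j$. Take an even $q$ with $2N\le2^q\le8N$. The matrix with entries $(\xi_i^\top\xi_j/k)^q$ is at least $I/2$ by diagonal dominance. The other terms in the series for $\KK$ are positive semidefinite, so $\KK\succeq\kappa_qI/2$.
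\end{proof}

Let $\widetilde F$ be the teacher \eqref{eq:teacher} with $\Phi,\Omega$ replaced by $\widetilde\Phi,\widetilde\Omega$. Kernel gradient descent from zero has iterates
\[
G_t^\infty=\widetilde F-(I-\T_p)^t\widetilde F,
\]
where operators act on each output coordinate. In the next lemma, $\Lambda$ denotes a quantity bounded by $(N\log M)^C$, which may change from line to line.

\begin{lemma}\label{lem:width}
Suppose the bound in Lemma~\ref{lem:kernel}(c) holds. With probability at least $1-\Lambda M^{-1/2}$ over $\theta_0$, simultaneously for all $p\in[\frac12,\frac32]^N$:
\begin{enumerate}
\item[(a)] for $t\le T$, the values and Jacobians of $G_t$ and $G_t^\infty$ differ by at most $\Lambda M^{-1/2}$ on $\X$;
\item[(b)] the parameters of $G_T$ do not depend on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_j^\top$ be the rows of $W_0$. With the stated probability, all entries of $W_0$ and $MV_0$ are at most $\Lambda$, and for all $i\le N$ and all $x$,
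\begin{gather}
\Bigl\|\frac1M\sum_j\sigma(\zeta_j^\top\xi_i)\sigma'(\zeta_j^\top x)\zeta_j-\nabla_xK(x,\xi_i)\Bigr\|+\|\nabla G_{\theta_0}(x)\|\le\Lambda M^{-1/2},\label{eq:vc1}\\
\#\bigl\{j:|\zeta_j^\top x|\le\sqrt{k/M}\,\|x\|\bigr\}\le\Lambda M^{1/2}\qquad(x\ne0).\label{eq:vc2}
\end{gather}
This is the Vapnik--Chervonenkis inequality for half-spaces and slabs, applied after truncating the standardized Gaussian entries at $\log M$. All functions involved satisfy $g(x)=\nabla g(x)^\top x$, so bounds on derivatives give bounds on values.

Let $Z=(\sigma(\zeta_j^\top\xi_i))\in\R^{M\times N}$, let $Y$ have columns $F(\xi_i)$, and let $\Pi=\operatorname{diag}(p)/N$. By \eqref{eq:vc1}, the matrix $\widehat\KK=Z^\top Z/M$ satisfies $\|\widehat\KK-\KK\|\le\Lambda M^{-1/2}$. The eigenvalues of $\widehat\KK\Pi$ and $\KK\Pi$ therefore lie in $[c/(N\log^3N),1]$.

\emph{Frozen first layer.} Define $\bar V_0=V_0$ and $\bar V_{t+1}=\bar V_t-(\bar V_tZ-Y)\Pi Z^\top/M$. Then $\bar V_t=V_0+\bar A_tZ^\top/M$ and $G_t^\infty(x)=A_t(K(x,\xi_i))_{i\le N}$, where $A_0=\bar A_0=0$ and
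\[
\bar A_{t+1}=\bar A_t(I-\widehat\KK\Pi)+(Y-V_0Z)\Pi,\qquad A_{t+1}=A_t(I-\KK\Pi)+Y\Pi .
\]
Conjugation by $\Pi^{1/2}$ shows that all powers of $I-\widehat\KK\Pi$ and $I-\KK\Pi$ have norm at most $\sqrt3$. Since $T\le\Lambda$, we get $\|A_t\|\le\Lambda$ and $\|\bar A_t-A_t\|\le\Lambda M^{-1/2}$. Thus the entries of $\bar V_t$ are at most $\Lambda/M$, and by \eqref{eq:vc1} the estimate in (a) holds for the network $(\bar V_t,W_0)$.

The matrix $V_\infty=V_0+(Y-V_0Z)(Z^\top Z)^{-1}Z^\top$ does not depend on $p$, and
\[
\bar V_t-V_\infty=(V_0-V_\infty)(I-Z\Pi Z^\top/M)^t .
\]
The rows of $V_0-V_\infty$ lie in the column space of $Z$, where each factor contracts by $1-c/(N\log^3N)$. By the choice of $T$, $\|\bar V_T-V_\infty\|\le M^{-3}$.

\emph{Both layers.} Suppose that up to time $t$ the entries of $V-\bar V$ and $W-W_0$ are at most $1/M$. The training residuals are then at most $\Lambda$, and each update changes an entry of $W$ by at most $\Lambda M^{-2}$. So through time $t+1$ the entries of $W-W_0$ are at most $\Lambda M^{-2}$, as are the changes in the hidden activations on the training set. Consequently, at each step so far,
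\begin{equation}\label{eq:Vdiff}
V_{t+1}-\bar V_{t+1}=(V_t-\bar V_t)(I-Z\Pi Z^\top/M)+\Delta_t,
\end{equation}
where the entries of $\Delta_t$, including arithmetic errors, are at most $\Lambda M^{-3}$. The matrix $I-Z\Pi Z^\top/M$ is a contraction, so $\|V_{t+1}-\bar V_{t+1}\|_F\le\Lambda M^{-5/2}$. This closes the induction. It also shows that $(V_t-\bar V_t)Z\Pi Z^\top/M$ has entries at most $\Lambda M^{-3}$. Summing the increments in \eqref{eq:Vdiff}, the entries of $V_t-\bar V_t$ are at most $\Lambda M^{-3}$.

\emph{Rounding.} The Jacobian of $(\bar V_t,W_0)$ is a sum of $M$ terms of size $\Lambda/M$. On passing to the checkpoint $G_t$, a term changes by at most $\Lambda M^{-3/2}$ unless its factor $\sigma'$ changes. By \eqref{eq:vc2}, that happens for at most $\Lambda M^{1/2}$ terms, and for none at $x=0$. This proves (a).

The entries of $V_T-V_\infty$ are at most $\Lambda M^{-3}$ and those of $W_T-W_0$ are at most $\Lambda M^{-2}$, uniformly in $p$. So $\theta_T$ rounds to the same point as $(V_\infty,W_0)$, unless an entry of the latter is this close to a rounding boundary. For each entry of $W_0$ the probability of this is at most $\Lambda M^{-2}/M^{-1/2}$. Now condition on a $W_0$ satisfying the bounds above. The diagonal entries of the projection $Z(Z^\top Z)^{-1}Z^\top$ are at most $\Lambda/M$, so each entry of $V_\infty$ is Gaussian with variance at least $1/(2M^2)$. Its standard deviation exceeds the mesh, and the probability is at most $\Lambda M^{-3}/M^{-3/2}$. A union bound over the $(k+n)M$ entries proves (b).
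\end{proof}

We can now describe the checkpoints. Let $\Psi=\widetilde P$ for the quartic $P=a_0Q$, and put
\[
\alpha_t=1-(1-\lambda_1)^t,\qquad\beta_t=1-(1-\lambda_4)^t,\qquad
\gamma_t=\lambda_4\sum_{i=0}^{t-1}(1-\lambda_4)^{t-1-i}(1-\lambda_1)^i .
\]
Then $(1-\alpha_t)\beta_t\le\gamma_t\le\beta_t$ and $\gamma_1=\beta_1$. Both $1-\alpha_T$ and $1-\beta_T$ are at most $1/M$.

\begin{lemma}\label{lem:surface}
With probability at least $1-1/s$, the conclusions of Lemma~\ref{lem:width} hold, as do the following for all $t\le T$ and $x\in\X$. First, $G_t(x)$ is within $1/B$ of
\begin{equation}\label{eq:model}
\bigl(B^2\alpha_ta_0,\ B\alpha_ta,\ \beta_t\widetilde\Phi,\ \delta(2\beta_t\widetilde\Phi+\alpha_tu),\ \delta\beta_t\widetilde\Omega\bigr).
\end{equation}
Second, for every $y=F(x^*)$, writing $\Phi^*=\Phi(x^*)$ and $\Omega^*=\Omega(x^*)$, we have $\|\nabla f_t-\nabla E_t\|\le1/B$, where
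\begin{align*}
E_t={}&\tfrac12B^4(\alpha_ta_0-a_0^*)^2+\tfrac12B^2\|\alpha_ta-a^*\|^2+\tfrac12\|\beta_t\widetilde\Phi-\Phi^*\|^2\\
&+\tfrac12\delta^2\|2\beta_t\widetilde\Phi+\alpha_tu-2\Phi^*-u^*\|^2+\tfrac12\delta^2\|\beta_t\widetilde\Omega-\Omega^*\|^2+\gamma_t(\alpha_ta_0-a_0^*)\Psi .
\end{align*}
\end{lemma}

\begin{proof}
The operator $\T_p$ is an average of $N$ independent operators of Hilbert--Schmidt norm at most one, and its mean is $g\mapsto\T g+\tau\T(Qg)$. By Chebyshev's inequality it is within $N^{-1/4}=\tau^2$ of its mean, except with probability $N^{-1/2}$. Together with the failure probabilities in Lemmas~\ref{lem:kernel} and~\ref{lem:width}, this is less than $1/s$.

If $\T g=\lambda g$, then telescoping gives
\[
\|(I-\T_p)^tg-(1-\lambda)^tg\|_\HH\le\|\T_p-\T\|\,\|g\|_\HH/\lambda
\]
for all $t$. So each coordinate of $G_t^\infty$ after the first agrees with \eqref{eq:model} up to $\poly(k)B\tau=\poly(k)B^{-3}$ in $\HH$.

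For the first coordinate we keep the term of order $\tau$. Let $g_t=(1-\alpha_t)a_0-\tau\gamma_t\Psi$. We have $\T(Qa_0)=\lambda_4\Psi$ and $\gamma_{t+1}=(1-\lambda_4)\gamma_t+\lambda_4(1-\alpha_t)$. Hence
\[
g_t-\T g_t-\tau\T(Qg_t)=g_{t+1}+\tau^2\gamma_t\T(Q\Psi),
\]
and so $\|(I-\T_p)g_t-g_{t+1}\|_\HH\le\poly(k)\tau^2(1-\alpha_t+\gamma_t)$. Now $\sum_t(1-\alpha_t)=\sum_t\gamma_t=1/\lambda_1$, and $I-\T_p$ is a contraction. Therefore $\|(I-\T_p)^ta_0-g_t\|_\HH\le\poly(k)\tau^2$ for all $t$. The first coordinate of $G_t^\infty$ is thus
\[
B^2\alpha_ta_0+B^{-2}\gamma_t\Psi
\]
up to $\poly(k)B^{-6}$ in $\HH$.

By \eqref{eq:rkhs} and Lemma~\ref{lem:width}(a), these error bounds hold for the values and gradients of the coordinates of $G_t$. This gives the first claim. In $\nabla f_t=\sum_j(G_{t,j}-y_j)\nabla G_{t,j}$, the error in the first coordinate is multiplied by at most $\poly(k)B^2$, and the other errors by at most $\poly(k)B$. The total is $\poly(k)B^{-2}$. Expanding the square in the first coordinate gives $E_t+\frac12B^{-4}\gamma_t^2\Psi^2$, and the last term has gradient at most $\poly(k)B^{-4}$.
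\end{proof}

\subsection{The surfing dynamics}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma~\ref{lem:surface}. Part (a) follows from \eqref{eq:model} at $t=T$, and part (b) is Lemma~\ref{lem:width}(b).

For (c), fix $x^*$ with $z(x^*)$ decodable. Since $\|\nabla f_t\|\le\poly(k)B^4$, one step moves each coordinate by less than $B^{-3}$. The \emph{pull} on $x_i$ toward $\epsilon\in\{\pm1\}$ is $-\epsilon\,\partial_if_t$. We use two consequences of the update rule.
\begin{enumerate}
\item[(i)] While the pull is at least $2/B$, the coordinate reaches $\epsilon$ within $B^9$ steps and stays there.
\item[(ii)] Let $r\ge B^{-3}$. If the pull is at least $2/B$ whenever $|x_i-\epsilon|\ge r$, then the bound $|x_i-\epsilon|\le2r$ is reached within $B^9$ steps, and is preserved once it holds.
\end{enumerate}
We make no assumption on the point produced by checkpoint $0$. Call $t\ge1$ \emph{early} if $1-\alpha_t\ge s^{-5}$. The early times form an initial segment containing $t=1$. Steps 1--4 describe five successive phases at $t=1$, each taking at most $B^9$ of the $J$ available steps, and show which properties persist afterward.

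\emph{Step 1: the coordinates $a_0$ and $a$.} The last four terms of $E_t$ have gradient at most $\poly(k)$ on $\X$. Consider a coordinate of $(a_0,a)$ with coefficient $A\in\{B,B^2\}$ in \eqref{eq:teacher}, at distance $d$ from its value in $x^*$. For $t\ge1$ the pull toward that value is at least
\[
A^2\alpha_t(1-\alpha_t+\alpha_td)-\poly(k)\ \ge\ A^2\lambda_1\max(1-\alpha_t,d/2)-\poly(k).
\]
By (i), $(a_0,a)$ reaches $(a_0^*,a^*)$ and remains there at all early times. By (ii), each of these coordinates stays within $2A^{-3/2}$ of its value in $x^*$ at all later times.

Only $\poly(s)$ other coordinates exist, so from now on $\|x\|^2\ge k-\sqrt k$. Lemma~\ref{lem:kernel}(b) lets us replace $\widetilde\Phi,\widetilde\Omega,\Psi$ by $\Phi,\Omega,a_0Q$. Each resulting error in $\nabla E_t$ carries a factor $\beta_t$ or $\gamma_t$, and $\beta_t\ge\lambda_4$. Hence the partial derivatives of $f_t$ in $b,u,w$ agree, up to $\beta_t\poly(s)/\sqrt k\le\beta_ts^{-40}$, with those of
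\begin{equation}\label{eq:reduced}
\tfrac12\|\beta_t\Phi-\Phi^*\|^2+\tfrac12\delta^2\|2\beta_t\Phi+\alpha_tu-2\Phi^*-u^*\|^2+\tfrac12\delta^2\|\beta_tw-w^*\|^2-\omega_tQ .
\end{equation}
Here $\omega_t=\gamma_t(1-\alpha_t)$, and $\Phi$ and $Q$ are evaluated at $a=a^*$. At early times $s^{-10}\beta_t\le\omega_t\le\beta_t$, and at later times $\omega_t\le s^{-5}\beta_t$. By multilinearity, $|\Phi_j|\le1$ on $\X$.

\emph{Step 2: the target is copied into $u$.} An early time satisfies $t\le Ck\log s$, so $\beta_t\le\lambda_4t\le k^{-2}$. The pull on $u_j$ toward $\Phi_j^*$ is then at least
\[
\delta^2\alpha_t(1-\alpha_t-2\beta_t)-\beta_t\poly(s)\ \ge\ \frac{\delta^2s^{-5}}{8k}-\frac{\poly(s)}{k^2}\ \ge\ \frac2B .
\]
So $u$ reaches $\Phi^*$ and remains there at all early times. In particular $u_{m+1}u_{m+2}=1$. By \eqref{eq:replica} and \eqref{eq:Q}, the pull on $o$ toward $1$ is now at least $\omega_t(R^2-CRs-s^3)-3\delta^2\beta_t\ge\omega_t\ge2/B$. So $o$ reaches $1$ and also remains there at all early times.

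\emph{Step 3: the circuit is evaluated in $w$.} Let $t$ be early. The circuit input $\chi$ is now fixed, and the true output is $b^*$. By \eqref{eq:replica} and \eqref{eq:reduced}, for a replica $w_\iota$ of $v_i$,
\[
\partial f_t/\partial w_\iota=\omega_t(\partial_iU+e_\iota),\qquad|e_\iota|\le Cs^2/R+3\delta^2s^{10}\le s^{-10}.
\]
Consider the first-order change in $U$ over one step. A replica can move so as to increase $U$ only if $|\partial_iU|\le s^{-10}$, and it then moves by at most $\eta\omega_ts^{-10}$. All such moves together contribute at most $3L\eta\omega_ts^{-20}\le C\eta\omega_ts^{-19}$.

Suppose $U\ge s^{-3}/2$, and put $\eps=s^{-6}$. By Lemma~\ref{lem:circuit}, $v$ is not $\eps$-stationary. Say that $\partial_iU>\eps$ and $v_i\ge-1+\eps$; the other case is symmetric. At least a fraction $\eps/4$ of the replicas of $v_i$ exceed $-1+\eps/2$, and each of these decreases by at least $\eta\omega_t\eps/2$. Their contribution is at most $-\eta\omega_ts^{-18}/8$. The second-order remainder is at most $\poly(s)\eta^2\omega_t^2$. Thus $U$ decreases by at least $\eta\omega_ts^{-18}/10$.

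Initially $U\le Cs$, and no step increases $U$ by more than $s^{-3}/2$. Hence $U\le s^{-3}$ holds within $B^9$ steps, and continues to hold at all early times. Lemma~\ref{lem:circuit} then gives $|v_{j(i)}-b_i^*|\le\frac12$. So the term $-\omega_tQ$ pulls each $b_i$ toward $b_i^*$ with strength at least $\omega_ts^2/2$.

\emph{Step 4: the answer is written into $b$.} At $t=1$ we have $\omega_1\ge\beta_1/2$, while the other terms of \eqref{eq:reduced} have partial derivatives $O(s\beta_1)$ in $b_i$. By (i), $b=b^*$ at the end of checkpoint $1$.

\emph{Step 5: the answer survives the rest of training.} Put $\rho=s^{-2}$ and $d_i=|b_i-b_i^*|$. We show that the bound $\max_id_i\le2\rho$ is preserved by every step with $t\ge2$. Since steps are shorter than $\rho$, it suffices to show that under this bound the pull on $b_i$ toward $b_i^*$ is positive whenever $d_i\ge\rho$.

Let $n_{ji}=1$ if flipping $b_i^*$ changes $\Phi_j$, and $n_{ji}=0$ otherwise. Each $\Phi_j$ is multilinear in four coordinates of $b$, so
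\[
\Phi_j^*\Phi_j=1-\sum_{i'}n_{ji'}d_{i'}+O(\rho^2),\qquad b_i^*\Phi_j^*\frac{\partial\Phi_j}{\partial b_i}=n_{ji}+O(\rho).
\]
Put $\mu_j=1-\beta_t\Phi_j^*\Phi_j$, so that $0\le\mu_j\le1-\beta_t+C\rho$. Because $z(x^*)$ is decodable, some $j$ has $n_{ji}=1$. For this $j$ we have $\mu_j\ge1-\beta_t+\beta_t\rho/2\ge(1-\beta_t+\rho)/3$. The first term of \eqref{eq:reduced} therefore exerts the pull
\[
\beta_t\sum_j\mu_j\bigl(n_{ji}+O(\rho)\bigr)\ \ge\ \beta_t(1-\beta_t+\rho)\bigl(\tfrac13-Cs\rho\bigr)\ \ge\ \beta_t\rho/4 .
\]
The second term contributes $O(s\delta^2\beta_t)$, and the third does not involve $b$. The last term has the favorable sign at early times, by Step 3. At later times its contribution is at most $s^2\omega_t\le s^{-3}\beta_t$ in absolute value, wherever $u$ and $w$ may be. The total pull is thus at least $\beta_t\rho/5$.

\emph{Step 6: the last checkpoint.} At $t=T$ the numbers $1-\alpha_T$, $1-\beta_T$ and $\omega_T$ are at most $1/M$, and $\|\Phi-\Phi^*\|_\infty\le C\rho$ by Step 5. Hence
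\[
\frac{\partial f_T}{\partial u_j}=\delta^2\bigl(u_j-u_j^*+O(\rho)\bigr),\qquad
\frac{\partial f_T}{\partial w_i}=\delta^2\bigl(w_i-w_i^*+O(s^{-18})\bigr).
\]
By (ii), the output satisfies $\|u-u^*\|_\infty\le C\rho$ and $\|w-w^*\|_\infty\le Cs^{-18}$. With Steps 1 and 5, this gives $\|x_T-x^*\|\le Cs^{-3/2}$. Step 1 also gives $B^2|a_0-a_0^*|+B\|a-a^*\|\le4\sqrt{k/B}$. So \eqref{eq:model} and Lemma~\ref{lem:kernel}(b) yield $\|G_T(x_T)-y\|\le Cs^{-3/2}$, which proves (c).

For (d), the hypothesis and \eqref{eq:model} give $\|a-a^*\|\le1/B$. Lemma~\ref{lem:kernel}(b) then applies, and $\|\Phi(a^*,b)-\Phi^*\|\le2/(3\sqrt s)$. Let $\hat b\in\{\pm1\}^\ell$ have independent coordinates with mean $b$. By multilinearity,
\[
\mathbb P\bigl(\Phi(a^*,\hat b)\ne\Phi^*\bigr)\le\tfrac12\sum_{j\le m}|\Phi_j(a^*,b)-\Phi_j^*|\le\tfrac13 .
\]
Since $\varphi$ is injective, $\hat b=b^*$ with probability at least $\frac23$. Hence $\sign b=b^*$. As also $\sign a=a^*$, the claim follows.
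\end{proof}

\section{Comment on the Sample Weights}

The weights can be realized by duplicating examples. The coefficients of $2RQ$ are integers, so each $2RB^4p_i$ is a positive integer of polynomial size. If example $i$ is repeated that many times, the ordinary squared loss on the resulting list is a constant multiple of $\mathcal L_p$. The two runs in Theorem~\ref{thm:sep} are then, up to this rescaling of the learning rate, training before and after deduplication. Deduplication leaves the final network unchanged and removes the ability to invert it.

Some part of the training procedure has to be secret for a separation of this kind, since otherwise the run could be repeated. In Theorem~\ref{thm:sep} only the multiplicities are secret.

\section{Discussion}

We have shown that the history of gradient descent can be a superpolynomial resource for inverting a generative network, and that surfing can exploit it. The guarantee starts from random initialization and assumes nothing about the path of minimizers. By Theorem~\ref{thm:iff}, such an advantage exists exactly when trapdoor functions do. One consequence is that an audit of a released model, however complete, cannot establish what its intermediate checkpoints would allow their holder to compute.

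The results describe what surfing can do, and they do not explain its performance on image data. The teacher and the weights are designed, the polynomials have large degree, and the hard part of the target is a polynomially small fraction of its norm. The network has no biases and a single hidden layer, which is wider than the output and moves very little in training. Exact equality of the final networks depends on saving them in finite precision. The decoding takes place at checkpoint $1$; the later surfaces preserve the answer and recover the remaining coordinates.

Lemma~\ref{lem:surface} uses nothing about the circuit. It holds for any homogeneous multilinear cubic $Q$ that omits $a_0$ and has $|Q|_1\le\poly(s)$. In this model, then, a nonuniform density of training latents acts on the surfer as a prior whose strength $\omega_t$ rises and later decays to zero. It would be interesting to know whether a similar transient prior, perhaps created by feature learning, accounts for the gains observed with deep generators.

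\end{document}
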